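\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\HT}{\hat\theta_n}
\newcommand{\pa}{\partial_\theta}
\newcommand{\paa}{\partial^2_\theta}
\newcommand{\F}{\mathcal{F}}

\title{A short proof of the null limit of a robust test for\\ parameter change in Poisson autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests for parameter change in count time series can be made resistant to outliers by means of the density power divergence. Kang and Song (2020) built such a test for Poisson autoregressive models and showed that, under the null hypothesis, the underlying process converges to a Brownian bridge. We give a short, self-contained proof of their theorem in its full generality. An exact identity eliminates the estimation error, so that neither the rate of convergence nor the asymptotic normality of the estimator is needed. The only limit theorems used are the uniform ergodic theorem and the martingale invariance principle, each applied once. One of the original conditions turns out to be unnecessary.
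\end{abstract}

\section{Introduction}

Counts recorded over time, such as numbers of infections or of insurance claims, are often serially dependent and overdispersed. Both features are captured by the INGARCH model of Ferland {\it et al.} (2006) and by its nonlinear extension, the Poisson autoregressive (AR) model of Fokianos {\it et al.} (2009). In these models each count is conditionally Poisson, with a mean that is updated from the previous mean and the previous count.

This paper is about testing whether the parameter of such a model stays constant. Likelihood based tests were studied by Kang and Lee (2014a), Doukhan and Kengne (2015) and Kang and Song (2017). To protect against outliers, Kang and Song (2015) worked instead with the minimum density power divergence estimator (MDPDE) of Basu {\it et al.} (1998). Kang and Song (2020) then proposed a test based on partial sums of the estimating function of the MDPDE; see Song and Kang (2021) and Kim and Lee (2020) for its counterparts in other models.

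The main theorem of Kang and Song (2020) says that these partial sums, suitably normalized, converge to a Brownian bridge. Its proof splits the process into three terms and controls them by five lemmas. It also draws on four earlier results: the asymptotic theory of the MDPDE, a moment bound for the Hessian and an approximation of the Hessian, all from Kang and Lee (2014b), and a functional limit theorem from Kang and Song (2015).

Here we prove the theorem without quoting any of these. The $k$-th partial sum of the estimating function, evaluated at the estimator, is written {\it exactly} as
\[
N_k-\Gamma_k\Gamma_n^{-1}N_n ,
\]
where $N_k$ stays within a bounded distance of a martingale and $\Gamma_k$ is an averaged Hessian. The ergodic theorem gives $\Gamma_k\Gamma_n^{-1}=(k/n)I+o(1)$, and the bridge appears. No rate for the estimator has to be established first, and the Hessian of the computed objective function never occurs. The facts about the model that are needed come from an elementary calculation with one Poisson variable.

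The tools are classical, and our contribution is the shorter route through them. The score process approach goes back to Horv\'ath and Parzen (1994). The arguments closest to ours are those of Hjort and Koning (2002, Section 2.2) and Negri and Nishiyama (2012, Theorem 3.2). They reach an expression of the above form, up to a negligible remainder, by inserting the asymptotic linear representation of the estimator. The former work under the usual likelihood regularity conditions, and the latter take the convergence of the score and Hessian processes as hypotheses. We skip the representation and derive the convergence from the model. Inverting the Hessian along a segment is familiar from textbook proofs of asymptotic normality (Newey and McFadden (1994)). Our consistency argument is the usual one of Wald type, and starting values are treated as in the GARCH literature (Straumann and Mikosch (2006)).

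Section 2 sets out the model, the assumptions and the results that we quote. Section 3 derives the null limit, and Section 4 concludes. The Appendix proves the three elementary lemmas used in Section 3.

\section{MDPDE for Poisson AR models}

Let $\mathbb{N}_0=\{0,1,2,\ldots\}$ and $\F_t=\sigma(X_t,X_{t-1},\ldots)$. We consider the model
\begin{equation}\label{model}
X_t\,|\,\F_{t-1}\sim \mathrm{Poisson}(\lambda_t),\qquad \lambda_t=f_{\theta_0}(\lambda_{t-1},X_{t-1}),\qquad t\in\mathbb{Z},
\end{equation}
where $\{f_\theta:\theta\in\Theta\subset\mathbb{R}^d\}$ is a given family of positive functions on $[0,\infty)\times\mathbb{N}_0$.

Fix $\alpha\geq0$; it will mostly be left out of the notation. With $p_\lambda(y)=e^{-\lambda}\lambda^y/y!$, the density power (DP) divergence loss is
\[
\ell(\lambda,x)=
\begin{cases}
\displaystyle\sum_{y=0}^\infty p_\lambda(y)^{1+\alpha}-\Big(1+\frac1\alpha\Big)p_\lambda(x)^\alpha, & \alpha>0,\\[3mm]
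-\log p_\lambda(x), & \alpha=0.
\end{cases}
\]
From the observations $X_1,\ldots,X_n$ one computes $\tilde\lambda_t(\theta)=f_\theta(\tilde\lambda_{t-1}(\theta),X_{t-1})$ for $t\geq2$. The starting value $\tilde\lambda_1>0$ is arbitrary and may depend on $\theta$. (The constant $0$ is also allowed if $\ell(0,X_1)$ is finite.) The objective function and the MDPDE are
\[
\tilde l_t(\theta)=\ell(\tilde\lambda_t(\theta),X_t),\qquad
\tilde H_k(\theta)=\sum_{t=1}^k\tilde l_t(\theta),\qquad
\HT\in\argmin_{\theta\in\Theta}\tilde H_n(\theta).
\]
Let $\lambda_t(\theta)$ be the stationary solution of $\lambda_t(\theta)=f_\theta(\lambda_{t-1}(\theta),X_{t-1})$, and define $l_t$ and $H_k$ in the same way from $\lambda_t(\theta)$. Empty sums are zero. We write $\pa$ for the gradient, $\paa$ for the Hessian, $\|\cdot\|$ for the Euclidean norm and $\sup_\theta$ for the supremum over $\Theta$.

The assumptions are those of Kang and Song (2020), with the same numbering.
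\begin{enumerate}
\item[\bf A1.] There are $\kappa_1,\kappa_2\geq0$ with $\kappa_1+\kappa_2<1$ such that, for all $\theta,\lambda,\mu,x,y$,
\[|f_\theta(\lambda,x)-f_\theta(\mu,y)|\leq\kappa_1|\lambda-\mu|+\kappa_2|x-y|.\]
\item[\bf A2.] $\Theta$ is a compact set containing $\theta_0$, and all the $f_\theta$ are bounded below by a constant $\delta_L>0$.
\item[\bf A3.] $\sup_\theta\lambda_1(\theta)$ and $\sup_\theta\tilde\lambda_1(\theta)$ are integrable.
\item[\bf A4.] If $\theta\neq\theta_0$, then $P(\lambda_t(\theta)\neq\lambda_t(\theta_0))>0$.
\item[\bf A5.] The interior of $\Theta$ contains $\theta_0$.
\item[\bf A6.] The map $\theta\mapsto\lambda_t(\theta)$ is of class $C^2$, with $E\sup_\theta\|\pa\lambda_t(\theta)\|^4<\infty$ and $E\sup_\theta\|\paa\lambda_t(\theta)\|^2<\infty$.
\item[\bf A7.] For some integrable $V$ and some $\rho\in(0,1)$, almost surely,
\[\sup_\theta\|\pa\lambda_t(\theta)-\pa\tilde\lambda_t(\theta)\|\leq V\rho^t,\qquad
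\sup_\theta\|\paa\lambda_t(\theta)-\paa\tilde\lambda_t(\theta)\|\leq V\rho^t.\]
\item[\bf A8.] If $\nu\in\mathbb{R}^d$ is nonzero, then $P(\nu^T\pa\lambda_t(\theta_0)\neq0)>0$.
\end{enumerate}

As in that paper, $\{X_t\}$ is the strictly stationary and ergodic solution of \eqref{model}, which exists under {\bf A1} and has moments of all orders (Neumann (2011), Doukhan {\it et al.} (2012)). By the contraction in {\bf A1}, $\lambda_t(\theta)$ is a fixed measurable function of $(X_{t-1},X_{t-2},\ldots)$, and $\lambda_t(\theta_0)=\lambda_t$. Beyond this setting, we quote two general limit theorems.

\begin{theorem}\label{tools}
Let $g_t$ be a fixed measurable function of $(X_t,X_{t-1},\ldots)$.
\begin{enumerate}
\item[(a)] If $g_t$ is a random continuous map from the compact set $\Theta$ to $\mathbb{R}^m$ with $E\sup_\theta\|g_t(\theta)\|<\infty$, then $Eg_1(\cdot)$ is continuous and, almost surely, $n^{-1}\sum_{t=1}^ng_t\to Eg_1$ uniformly on $\Theta$.
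\item[(b)] If $g_t$ is a square integrable random vector in $\mathbb{R}^d$ with $E(g_t|\F_{t-1})=0$, then
\[
\frac1{\sqrt n}\sum_{t=1}^{[ns]}g_t\stackrel{w}{\longrightarrow}(Eg_1g_1^T)^{1/2}B_d(s)\quad\text{in }\mathbb{D}([0,1],\mathbb{R}^d),
\]
where $B_d$ is a standard $d$-dimensional Brownian motion.
\end{enumerate}
\end{theorem}

Part (a) is the uniform ergodic theorem of Ranga Rao (1962); see also Straumann and Mikosch (2006, Theorem 2.7). Part (b) is the martingale invariance principle; see Billingsley (1999, Theorem 18.3) and, for vectors, Jacod and Shiryaev (2003, Theorem VIII.3.33).

\section{Null limit of the DP divergence based test}

The null hypothesis $H_0$ is that $X_1,\ldots,X_n$ all follow \eqref{model} with one parameter $\theta_0$. Throughout this section we assume $H_0$ and {\bf A1}--{\bf A8}. Put
\begin{gather*}
L(\theta)=E\,l_1(\theta),\qquad A(\theta)=E\,\paa l_1(\theta),\qquad M_k=\pa H_k(\theta_0),\\
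K_\alpha=(1+\alpha)^{-2}E\big\{\pa l_1(\theta_0)\,\pa l_1(\theta_0)^T\big\}.
\end{gather*}
By Lemma \ref{Lm2}(i) in the Appendix, Theorem \ref{tools}(a) applies to $g_t=(l_t,\paa l_t)$. So $L$ and $A$ are continuous and, almost surely,
\begin{equation}\label{erg}
\sup_\theta|H_k(\theta)-kL(\theta)|=o(k),\qquad e_k:=\sup_\theta\|\paa H_k(\theta)-kA(\theta)\|=o(k).
\end{equation}
By Lemma \ref{Lm3}, there is an almost surely finite $R$ such that
\begin{equation}\label{start}
|\tilde H_k(\theta)-H_k(\theta)|+\|\pa\tilde H_k(\theta)-\pa H_k(\theta)\|\leq R\quad\text{for all $k$ and $\theta$}.
\end{equation}
Fix an outcome for which \eqref{erg} and \eqref{start} hold. The argument up to \eqref{bound} is deterministic.

Since $\tilde H_n/n\to L$ uniformly and $\tilde H_n(\HT)\leq\tilde H_n(\theta_0)$, every limit point of $\HT$ in the compact set $\Theta$ satisfies $L(\theta)\leq L(\theta_0)$. Hence $\HT\to\theta_0$ by Lemma \ref{Lm2}(iii). By {\bf A5}, for large $n$ the segment from $\theta_0$ to $\HT$ lies in the interior of $\Theta$, and $\pa\tilde H_n(\HT)=0$. For such $n$ and $0\leq k\leq n$, define
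\[
\Gamma_k=\int_0^1\paa H_k\big(\theta_0+r(\HT-\theta_0)\big)\,dr,\qquad
N_k=M_k+\pa\tilde H_k(\HT)-\pa H_k(\HT),
\]
where the dependence on $n$ is not shown. The fundamental theorem of calculus, applied to $\pa H_k$, gives
\begin{equation}\label{ftc}
\pa\tilde H_k(\HT)=N_k+\Gamma_k(\HT-\theta_0).
\end{equation}
Because $e_k=o(k)$ implies $\max_{k\leq n}e_k=o(n)$, and $A$ is continuous,
\[
\max_{k\leq n}\Big\|\frac{\Gamma_k}{n}-\frac knA(\theta_0)\Big\|
\leq\max_{k\leq n}\frac{e_k}{n}+\sup_{\|\theta-\theta_0\|\leq\|\HT-\theta_0\|}\|A(\theta)-A(\theta_0)\|\longrightarrow0 .
\]
The matrix $A(\theta_0)$ is invertible by Lemma \ref{Lm2}(ii). Therefore $\Gamma_n$ is invertible for large $n$, and $\eta_n:=\max_{k\leq n}\|\Gamma_k\Gamma_n^{-1}-(k/n)I\|\to0$. The left side of \eqref{ftc} vanishes at $k=n$, so $\HT-\theta_0=-\Gamma_n^{-1}N_n$, and \eqref{ftc} becomes the exact identity
\begin{equation}\label{identity}
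\pa\tilde H_k(\HT)=N_k-\Gamma_k\Gamma_n^{-1}N_n,\qquad 0\leq k\leq n.
\end{equation}
As $\|N_k-M_k\|\leq R$ by \eqref{start}, we conclude that, for large $n$,
\begin{equation}\label{bound}
\max_{k\leq n}\Big\|\pa\tilde H_k(\HT)-\Big(M_k-\frac knM_n\Big)\Big\|\leq 2R+\eta_n\big(R+\|M_n\|\big).
\end{equation}
This bound yields the theorem of Kang and Song (2020).

\begin{theorem}\label{main}
Let $\alpha\geq0$ and assume {\bf A1}--{\bf A8}. Under $H_0$, the matrix $K_\alpha$ is positive definite and
\[
\frac1{1+\alpha}K_\alpha^{-1/2}\frac1{\sqrt n}\,\pa\tilde H_{[ns]}(\HT)\stackrel{w}{\longrightarrow}B_d^o(s)\quad\text{in }\mathbb{D}([0,1],\mathbb{R}^d),
\]
where $B^o_d(s)=B_d(s)-sB_d(1)$ is the standard Brownian bridge. Moreover, for any consistent estimator $\hat K_\alpha$ of $K_\alpha$,
\[
T_n^\alpha:=\frac1{(1+\alpha)^2}\max_{1\leq k\leq n}\frac1n\,\pa\tilde H_k(\HT)^T\hat K_\alpha^{-1}\pa\tilde H_k(\HT)\stackrel{d}{\longrightarrow}\sup_{0\leq s\leq1}\|B_d^o(s)\|^2 .
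\]
\end{theorem}

\begin{proof}
By Lemma \ref{Lm2}, $K_\alpha$ is positive definite and Theorem \ref{tools}(b) applies to $g_t=\pa l_t(\theta_0)$. Thus $W_n(s):=(1+\alpha)^{-1}K_\alpha^{-1/2}M_{[ns]}/\sqrt n$ converges weakly to $B_d(s)$. In particular $M_n=O_P(\sqrt n)$, so the right side of \eqref{bound} is $o_P(\sqrt n)$. Since $|[ns]/n-s|\leq1/n$, the process in the theorem equals $W_n(s)-sW_n(1)+o_P(1)$ uniformly in $s$. The continuous mapping theorem gives the first claim, and also the second with $K_\alpha$ in place of $\hat K_\alpha$. Restoring $\hat K_\alpha$ changes the statistic by at most
\[
\|\hat K_\alpha^{-1}-K_\alpha^{-1}\|\,\max_{k\leq n}\frac1n\|\pa\tilde H_k(\HT)\|^2=o_P(1).\qedhere
\]
\end{proof}

\begin{remark}
The second inequality in {\bf A7} is never used and can be dropped. The moment conditions in {\bf A6} serve only to make the variable $Z_t$ in \eqref{Z} integrable. By H\"older's inequality, the exponents $4$ and $2$ can therefore be lowered to $2+\epsilon$ and $1+\epsilon$, for any $\epsilon>0$.
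\end{remark}

\begin{remark}
The theorem of Kang and Lee (2014b), which is an input to the original proof, comes out as a by-product. We showed that $\HT\to\theta_0$ almost surely, and
\[
\sqrt n(\HT-\theta_0)=-\Big(\frac{\Gamma_n}n\Big)^{-1}\frac{N_n}{\sqrt n}\stackrel{d}{\longrightarrow}
N\big(0,(1+\alpha)^2A(\theta_0)^{-1}K_\alpha A(\theta_0)^{-1}\big).
\]
\end{remark}

\section{Conclusion}

We derived the null limit of the DP divergence based test directly from the model assumptions, for every $\alpha\geq0$. Identity \eqref{identity} takes the place of the three-term decomposition and of the asymptotic normality of the estimator. The starting value enters only through the single finite bound $R$. The statistic is unchanged, so we refer to Kang and Song (2020) for its behavior in finite samples.

\section{Appendix}

We prove the three lemmas behind Theorem \ref{main}. A prime denotes differentiation in $\lambda$, and $C$ denotes constants that depend only on $\alpha$ and $\delta_L$. The first lemma concerns a single Poisson variable. Its parts (ii) and (iii) are the Poisson case of properties of the divergence known from Basu {\it et al.} (1998).

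\begin{lemma}\label{Lm1}
The function $\ell(\cdot,x)$ is $C^2$ on $(0,\infty)$. For $\lambda,\mu\geq\delta_L$, $x\in\mathbb{N}_0$ and $Y\sim\mathrm{Poisson}(\mu)$,
\begin{enumerate}
\item[(i)] $|\ell(\lambda,x)|\leq C(1+\lambda+x^2)$, $\ |\ell'(\lambda,x)|\leq C(1+x)$ and $|\ell''(\lambda,x)|\leq C(1+x)^2$;
\item[(ii)] $E\ell'(\mu,Y)=0$, $\ a(\mu):=E\ell''(\mu,Y)>0$ and $b(\mu):=E\{\ell'(\mu,Y)^2\}>0$;
\item[(iii)] $E\ell(\lambda,Y)>E\ell(\mu,Y)$ if $\lambda\neq\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p=p_\lambda$, $u(y)=y/\lambda-1$ and $v=p^\alpha u$, so that $p'=pu$ and $v'=p^\alpha(\alpha u^2-y/\lambda^2)$. With sums taken over $y\in\mathbb{N}_0$,
\begin{equation}\label{der}
\frac{\ell'(\lambda,x)}{1+\alpha}=\sum pv-v(x),\qquad
\frac{\ell''(\lambda,x)}{1+\alpha}=\sum p^{1+\alpha}u^2+\sum pv'-v'(x).
\end{equation}
These formulas include $\alpha=0$, because $\sum pu=0$. Termwise differentiation is valid, and the sums are continuous, since for $\lambda$ in a compact subset of $(0,c]$ all terms are bounded by a multiple of $(1+y)^2c^y/y!$.

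(i) Put $w(y)=1+y/\lambda$. Then $|v|\leq|u|\leq w\leq w^2$ and $|v'|\leq Cw^2$. Also $\sum pw^2=4+1/\lambda\leq C$ and $w(x)\leq C(1+x)$. So \eqref{der} gives the bounds on $\ell'$ and $\ell''$. If $\alpha>0$, then $|\ell|\leq2+1/\alpha$. If $\alpha=0$, then $0\leq\ell\leq\lambda+x|\log\delta_L|+x^2$.

(ii) Taking $\lambda=\mu$ and $x=Y$ in \eqref{der} gives $E\ell'(\mu,Y)=0$ and $a(\mu)=(1+\alpha)\sum p^{1+\alpha}u^2>0$. Since $v(0)<0<v(y)$ for $y>\mu$, the variable $\ell'(\mu,Y)$ is not constant, and so $b(\mu)>0$.

(iii) For $\alpha=0$ the difference of the two sides is $\lambda-\mu-\mu\log(\lambda/\mu)>0$. For $\alpha>0$ it is
\[
\sum\Big\{p_\lambda^{1+\alpha}+\frac1\alpha\,p_\mu^{1+\alpha}-\Big(1+\frac1\alpha\Big)p_\lambda^\alpha\,p_\mu\Big\}.
\]
By the weighted arithmetic--geometric mean inequality, each term is nonnegative, and it is positive when $p_\lambda(y)\neq p_\mu(y)$. This is the case at $y=0$.
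\end{proof}

\begin{lemma}\label{Lm2}
Under $H_0$ and {\bf A1}--{\bf A8},
\begin{enumerate}
\item[(i)] $\sup_\theta|l_t|$, $\sup_\theta\|\pa l_t\|^2$ and $\sup_\theta\|\paa l_t\|$ are integrable;
\item[(ii)] $E(\pa l_t(\theta_0)|\F_{t-1})=0$, and $A(\theta_0)$ and $K_\alpha$ are positive definite;
\item[(iii)] $L(\theta)>L(\theta_0)$ for $\theta\neq\theta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By {\bf A6}, $EX_t^4<\infty$ and the Cauchy--Schwarz inequality, the stationary sequence
\begin{equation}\label{Z}
Z_t=(1+X_t)^2\Big(1+\sup_\theta\|\pa\lambda_t\|^2+\sup_\theta\|\paa\lambda_t\|\Big)
\end{equation}
is integrable. The function $l_t$ is $C^2$, with
\[
\pa l_t=\ell'\,\pa\lambda_t,\qquad \paa l_t=\ell''\,\pa\lambda_t\,(\pa\lambda_t)^T+\ell'\,\paa\lambda_t,
\]
where $\ell'$ and $\ell''$ are evaluated at $(\lambda_t(\theta),X_t)$. As $\lambda_t(\theta)\geq\delta_L$, Lemma \ref{Lm1}(i) gives $\|\pa l_t\|^2+\|\paa l_t\|\leq CZ_t$ and $|l_t|\leq C(1+\sup_\theta\lambda_t(\theta)+X_t^2)$. With {\bf A3}, this proves (i).

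Given $\F_{t-1}$, the function $\lambda_t(\cdot)$ is fixed and $X_t$ is Poisson with mean $\mu=\lambda_t(\theta_0)$. Lemma \ref{Lm1}(ii) thus gives $E(\pa l_t(\theta_0)|\F_{t-1})=0$ and
\begin{align*}
\nu^TA(\theta_0)\nu&=E\big\{a(\mu)\,(\nu^T\pa\lambda_t(\theta_0))^2\big\},\\
(1+\alpha)^2\,\nu^TK_\alpha\nu&=E\big\{b(\mu)\,(\nu^T\pa\lambda_t(\theta_0))^2\big\}.
\end{align*}
Both are positive for $\nu\neq0$ by {\bf A8}, which proves (ii). By Lemma \ref{Lm1}(iii), $E(l_t(\theta)-l_t(\theta_0)|\F_{t-1})$ is nonnegative, and it is positive on $\{\lambda_t(\theta)\neq\lambda_t(\theta_0)\}$. So (iii) follows from {\bf A4}.
\end{proof}

\begin{lemma}\label{Lm3}
Under $H_0$ and {\bf A1}--{\bf A8},
\[
R:=\sum_{t=1}^\infty\sup_\theta\big\{|\tilde l_t(\theta)-l_t(\theta)|+\|\pa\tilde l_t(\theta)-\pa l_t(\theta)\|\big\}<\infty\quad a.s.
\]
\end{lemma}

\begin{proof}
The first term is finite, because $\tilde\lambda_1$ is positive and continuous on the compact set $\Theta$ and has a bounded gradient by {\bf A6} and {\bf A7}. (If $\tilde\lambda_1\equiv0$, then $\tilde l_1$ does not depend on $\theta$.)

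For $t\geq2$, both $\tilde\lambda_t$ and $\lambda_t$ are at least $\delta_L$ on $\Theta$. By {\bf A1}, $|\tilde\lambda_t-\lambda_t|\leq\Delta\kappa_1^{t-1}$, where $\Delta=\sup_\theta|\tilde\lambda_1-\lambda_1|<\infty$. Write
\[
\pa\tilde l_t-\pa l_t=\ell'(\tilde\lambda_t,X_t)\big(\pa\tilde\lambda_t-\pa\lambda_t\big)+\big\{\ell'(\tilde\lambda_t,X_t)-\ell'(\lambda_t,X_t)\big\}\pa\lambda_t .
\]
By the mean value theorem in $\lambda$, Lemma \ref{Lm1}(i) and the first inequality in {\bf A7}, the $t$-th term of $R$ is at most $C(\Delta\kappa_1^{t-1}+V\rho^t)Z_t$. The series $\sum_t\kappa_1^{t-1}Z_t$ and $\sum_t\rho^tZ_t$ have finite expectations, so they converge almost surely.
\end{proof}

\vspace{0.8cm}
\noindent{\bf References}
\begin{description}
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. {\it Biometrika} {\bf 85}, 549--559.
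\item Billingsley, P. (1999). {\it Convergence of Probability Measures}, 2nd ed. Wiley.
\item Doukhan, P., Fokianos, K. and Tj{\o}stheim, D. (2012). On weak dependence conditions for Poisson autoregressions. {\it Statistics and Probability Letters} {\bf 82}, 942--948.
\item Doukhan, P. and Kengne, W. (2015). Inference and testing for structural change in general Poisson autoregressive models. {\it Electronic Journal of Statistics} {\bf 9}, 1267--1314.
\item Ferland, R., Latour, A. and Oraichi, D. (2006). Integer-valued GARCH process. {\it Journal of Time Series Analysis} {\bf 27}, 923--942.
\item Fokianos, K., Rahbek, A. and Tj{\o}stheim, D. (2009). Poisson autoregression. {\it Journal of the American Statistical Association} {\bf 104}, 1430--1439.
\item Hjort, N. L. and Koning, A. J. (2002). Tests for constancy of model parameters over time. {\it Journal of Nonparametric Statistics} {\bf 14}, 113--132. Also arXiv:2605.16335.
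\item Horv\'ath, L. and Parzen, E. (1994). Limit theorems for Fisher-score change processes. {\it IMS Lecture Notes--Monograph Series} {\bf 23}, 157--169.
\item Jacod, J. and Shiryaev, A. N. (2003). {\it Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\item Kang, J. and Lee, S. (2014a). Parameter change test for Poisson autoregressive models. {\it Scandinavian Journal of Statistics} {\bf 41}, 1136--1152.
\item Kang, J. and Lee, S. (2014b). Minimum density power divergence estimator for Poisson autoregressive models. {\it Computational Statistics and Data Analysis} {\bf 80}, 44--56.
\item Kang, J. and Song, J. (2015). Robust parameter change test for Poisson autoregressive models. {\it Statistics and Probability Letters} {\bf 104}, 14--21.
\item Kang, J. and Song, J. (2017). Score test for parameter change in Poisson autoregressive models. {\it Economics Letters} {\bf 160}, 33--37.
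\item Kang, J. and Song, J. (2020). A robust approach for testing parameter change in Poisson autoregressive models. {\it Journal of the Korean Statistical Society} {\bf 49}, 1285--1302. We follow the 2019 version, arXiv:1908.11466.
\item Kim, B. and Lee, S. (2020). Robust change point test for general integer-valued time series models based on density power divergence. {\it Entropy} {\bf 22}, 493.
\item Negri, I. and Nishiyama, Y. (2012). Moment convergence of $Z$-estimators and $Z$-process method for change point problems. arXiv:1206.6961.
\item Neumann, M. H. (2011). Absolute regularity and ergodicity of Poisson count processes. {\it Bernoulli} {\bf 17}, 1268--1284.
\item Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In {\it Handbook of Econometrics}, Vol. 4, 2111--2245. Elsevier.
\item Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. {\it Annals of Mathematical Statistics} {\bf 33}, 659--680.
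\item Song, J. and Kang, J. (2021). Test for parameter change in the presence of outliers: the density power divergence-based approach. {\it Journal of Statistical Computation and Simulation} {\bf 91}, 1016--1039.
\item Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. {\it Annals of Statistics} {\bf 34}, 2449--2495.
\end{description}

\end{document}
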